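# The identifiability ladder of the Vlasov–Fokker–Planck equation: rates for the interaction potential without deconvolvability

Claude

*Autonomous unpublished manuscript*

## Summary

We consider the recovery of the interaction potential $W$ in the Vlasov–Fokker–Planck equation on $\mathbb T^d$ from $N$ noisy values of the spatial density or of the phase-space density. The initial state is a known, positive, sufficiently regular local Maxwellian. Existing rates in such regression models require a lower bound on every Fourier coefficient of the initial state. We estimate instead how strongly the dynamics create the missing frequencies.

Suppose the system starts from the spatially uniform Maxwellian, in a cosine well or in almost any trigonometric confinement. Then the density determines every symmetric mean-zero $W$ with $\sum_k|k|^2|W_k|<\infty$. On bounded sets, the worst-case Lipschitz constant of the inversion on frequencies up to $K$ is $e^{\Theta(K\log K)}$. The minimax $L^2$ rate over balls of $H^\alpha$, $\alpha>d+2$, is $(\log\log N/\log N)^\alpha$. It is the same for both observation schemes, provided the momentum design has at least Gaussian tails, and a Gaussian process posterior contracts at this rate.

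For almost every $W\in H^\alpha$ under Matérn-type laws, the same contraction rate holds for every Gevrey confinement and every Gevrey initial density without translation symmetry. For almost every such $W$ the rate is polynomial whenever some convolution power of the moduli of the initial Fourier coefficients has a polynomial lower bound. This allows an initial spectrum carried by the perfect squares.

## Introduction

We study the kinetic equation

$$
\partial_tf+p\cdot\nabla_qf-\nabla_q(V+W*\rho)\cdot\nabla_pf=\gamma\nabla_p\cdot(pf+\nabla_pf),\qquad f(0)=\phi, \tag{VFP}
$$

on $[0,T]\times\mathbb T^d\times\mathbb R^d$, where $\rho=\int f\,dp$. The inverse temperature has been set to one, which amounts to rescaling $t,p,\gamma,V$ and $W$. The friction $\gamma>0$, the confinement $V$ and the initial state $\phi$ are known. The symmetric potential $W$ is unknown, and we write $f_W,\rho_W$ for the solution and its marginal.

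Let $\lambda$ be the uniform law on $[0,T]\times\mathbb T^d$, let $\nu$ be a probability density on $\mathbb R^d$, and let $\epsilon_i$ be independent standard Gaussian errors. As in [1], the data $D_N$ consist of $N$ independent measurements of

i. the spatial density: $Y_i=\rho_W(t_i,q_i)+\epsilon_i$, with $(t_i,q_i)\sim\lambda$; or

ii. the full state: $Y_i=f_W(t_i,q_i,p_i)+\epsilon_i$, with $(t_i,q_i,p_i)\sim\lambda\otimes\nu$.

In [1], posterior contraction for $\rho_W$ and $f_W$ is derived from two analytical hypotheses. The stability estimate needed to recover $W$ itself is left open, and is expected there to require a deconvolvability condition on $\phi$. In the overdamped model, the rates of Nickl, Pavliotis and Ray [2] and of Castre and Nickl [3] rest on such a condition: $|\phi_k|\gtrsim|k|^{-\zeta}$ for all $k\neq0$. Related Fourier non-degeneracy hypotheses are used for particle data in [4, 5].

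The simulations in [1] point to another mechanism. Their initial density contains only two nonzero frequencies, yet a third coefficient of $W$ is partly recovered. The singular values of the linearised forward map, called there the identifiability ladder, appear to decay geometrically, and the two measurement models perform alike. This raises three questions. Does the ladder continue through all frequencies? How steep is it? What is the best rate for $W$ when the initial state is smooth?

Theorems 2.1 and 2.2 answer all three for the uniform initial state, whose nonzero Fourier modes all vanish, in a cosine well or a typical trigonometric confinement. No potential is excluded there. For the dynamics simulated in [1], we prove that every frequency is excited and that the ladder is asymptotically factorial rather than geometric. For Gevrey data without translation symmetry in the initial density, we obtain the same stability bound for almost every potential. Theorem 2.3 shows, again for almost every potential, that polynomial rates need deconvolvability only of a convolution power of the initial spectrum.

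That a common period of the data hides Fourier modes is illustrated in [6]. Qualitative identifiability from generic initial laws, for autonomous diffusions without interaction, is proved in [7]. Our concern is the size of the excitation, which is what determines a rate.

The proofs have two parts. Section 2 shows that the density controls the mean-field force. This is a stability version of the Runge–Gross problem [8, 9]. For the Vlasov–Poisson system, Le Bouëdec [10] proves injectivity in analytic classes and points to the Penrose condition as the route to finite regularity. We use a Volterra argument in the spirit of Han-Kwan and Rousset [11], with the function spaces of [12] and a commuting vector field as in [13]. Section 3 bounds the generated Fourier coefficients from below. Taylor expansion at $t=0$ goes back to [8], the spreading of modes over a lattice is familiar from [14], and our exclusion of bad parameters, one coordinate at a time, is modelled on the Wegner estimate [15].

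## 1. The statistical framework

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalised measure $dq$. We write

$$
u_k=\int ue^{-ik\cdot q}\,dq,\qquad \langle k\rangle=1+|k|,\qquad \|u\|_{A^r}=\sum_k\langle k\rangle^r|u_k|.
$$

We call $u$ *Gevrey* if $\sum_ke^{y|k|^\vartheta}|u_k|<\infty$ for some $y>0$ and $\vartheta\in(0,1]$. The parameter space $\mathcal W$ is the separable Banach space of real, even, mean-zero elements of $A^2\subset C^2$, and $\mathcal W(R)$ is its closed ball of radius $R$. The span of the cosines with $0<|k|\le K$ is $E_K$, with orthogonal projection $\pi_K$. The standard Gaussian density on $\mathbb R^d$ is $M$.

The following is assumed throughout.

**Condition 1.1.** We have $V\in A^4$ and $\phi=\rho^{\rm in}(q)M(p)$, where $\rho^{\rm in}\in A^3$ is a strictly positive probability density. In model ii., $\nu$ is bounded and $\nu\ge cM^{s_0}$ for some $c,s_0>0$.

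Both the Gaussian and the polynomial momentum designs of [1] qualify. Constants $c,C>0$ may depend on these data, on $d,\gamma,T$, and on the radius $R$ under discussion.

Let $\mathcal G$ be either forward map, $W\mapsto\rho_W$ or $W\mapsto f_W$. Let $d_{\mathcal G}(W,\tilde W)$ be the distance between $\mathcal G(W)$ and $\mathcal G(\tilde W)$ in $L^2(\lambda)$ or $L^2(\lambda\otimes\nu)$, respectively.

**1.1. Gaussian process priors.** Fix $\alpha>d+2$ and put

$$
\bar W=\sum_k\langle k\rangle^{-\alpha}g_k\sqrt2\cos(k\cdot q),\qquad \delta_N=N^{-\alpha/(2\alpha+d)},\qquad \Pi_N=\operatorname{Law}\Big(\frac{\bar W}{\sqrt N\delta_N}\Big). \tag{$\Pi_N$}
$$

The sum has one term for each pair $\pm k\ne0$, and the $g_k$ are independent standard Gaussians. The series converges in $\mathcal W$. Its reproducing kernel Hilbert space $\mathcal H$ is the even mean-zero subspace of $H^\alpha$. We use the following case $\kappa=0$ of [16, Theorem 2.2.2]; see also [1, Theorem 1.2 and Remark 1].

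**Theorem 1.2 (forward contraction).** Suppose that, on each $\mathcal W(R)$, the functions $\mathcal G(W)$ are uniformly bounded and $d_{\mathcal G}(W,\tilde W)\le C\|W-\tilde W\|_{L^2}$. If $W_0\in\mathcal H$, then for $R$ large enough the posterior mass of

$$
\{W=W_1+W_2\in\mathcal W(R):\ \|W_1\|_{L^2}\le R\delta_N,\ \|W_2\|_{H^\alpha}\le R,\ d_{\mathcal G}(W,W_0)\le R\delta_N\}
$$

tends to one in $P^N_{W_0}$-probability.

**Definition 1.3.** A Borel probability measure $\mu$ on $\mathcal W$ is *admissible* if the coefficients $W_k$, one for each pair $\pm k\neq0$, are independent and have Lebesgue densities bounded by $C\langle k\rangle^\kappa$ for some $\kappa\ge0$.

The law of $\bar W$ with any exponent $\alpha'>d+2$ in place of $\alpha$ is admissible. It is carried by $\mathcal H$ when $\alpha'>\alpha+d/2$.

## 2. Stability and posterior contraction for the interaction potential

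**2.1. Main theorems.** We consider three settings. The null sets in (A) and (C) are constructed in Section 3.

**(A) Uniform start, every potential.** Here $\rho^{\rm in}=1$ and $W_0\in\mathcal W$ is arbitrary. Either $V=-v\sum_{r=1}^d\cos q_r$ with $v\ne0$, or, for some $L\geq1$, $V$ is a real trigonometric polynomial with frequencies $0<|l|_1\le L$ whose coefficients lie outside a Lebesgue null set. This null set does not depend on $W_0$.

**(B) The dynamics simulated in [1].** Here $d=\gamma=1$, $V=-\cos q$, and

$$
\rho^{\rm in}=1+0.6\sin q+0.3\cos2q,\qquad W_0=-\cos q+\tfrac12\cos2q-\tfrac14\cos3q .
$$

**(C) Every aperiodic start, typical potentials.** Here $V$ and $\rho^{\rm in}$ are Gevrey, and no nonzero translation of $\mathbb T^d$ preserves $\rho^{\rm in}$. The potential $W_0$ lies outside a null set of a given admissible measure $\mu$.

The ladder at $W_0$ is the sequence

$$
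\varsigma_K(W_0)=\inf\Big\{\frac{d_{\mathcal G}(W_0+h,W_0)}{\|h\|_{L^2}}:\ h\in E_K,\ 0<\|h\|_{A^2}\le1\Big\}.
$$

**Theorem 2.1 (the factorial ladder).** There is $\eta=\eta(d,s_0)\in(0,1)$ such that the following holds in both measurement models.

i) In each of (A), (B), (C), for every $R$ there is $C$ such that

$$
\|\pi_K(W-W_0)\|_{L^2}\le K^{CK}\,d_{\mathcal G}(W,W_0)^\eta\,\|W-W_0\|_{L^2}^{1-\eta}
$$

for all $W\in\mathcal W(R)$ and $K\ge2$. In particular, $W_0$ is identifiable within $\mathcal W$ and $\varsigma_K(W_0)\ge K^{-C'K}$. In (A), the constants are uniform over $W_0\in\mathcal W(R)$.

ii) If $V,\rho^{\rm in},W_0$ are trigonometric polynomials, then $\varsigma_K(W_0)\le CK^{-cK}$.

Set

$$
r_N=\Big(\frac{\log\log N}{\log N}\Big)^{\alpha}.
$$

**Theorem 2.2 (contraction and minimax rate).** The following holds in both measurement models.

i) In each of (A), (B), (C), if $W_0\in\mathcal H$, then for some $C$

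$$
\Pi_N\big(\|W-W_0\|_{L^2}\le Cr_N\mid D_N\big)\to1\quad\text{in }P^N_{W_0}\text{-probability.}
$$

ii) In (A), for every ball $\mathcal B\subset\mathcal H$ of positive radius and all large $N$,

$$
cr_N\le\inf_{\hat W}\sup_{W\in\mathcal B}E^N_W\|\hat W-W\|_{L^2}\le Cr_N,
$$

where the infimum is over all estimators. The lower bound holds whenever $V$ and $\rho^{\rm in}$ are trigonometric polynomials.

Write $b_k=|\rho^{\rm in}_k|$, and let $b^{*n}$ be the $n$-fold convolution of this sequence on $\mathbb Z^d$.

**Theorem 2.3 (polynomial rates from sparse spectra).** Suppose that, for some $n\ge1$ and $c,\zeta>0$,

$$
b^{*n}(k)\ge c\langle k\rangle^{-\zeta}\qquad\text{for all }k\in\mathbb Z^d. \tag{D$_n$}
$$

Let $\mu$ be admissible. There is $\theta>0$ such that, for $\mu$-almost every $W_0\in\mathcal H$ and in both models,

$$
\Pi_N\big(\|W-W_0\|_{L^2}\le N^{-\theta}\mid D_N\big)\to1\quad\text{in }P^N_{W_0}\text{-probability.}
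$$

**Remark 1 (on condition (D$_n$)).** The case $n=1$ is the deconvolvability condition of [2]. In dimension one, the density $1+\frac12\sum_{j\ge1}j^{-8}\cos(j^2q)$ has a spectrum of density zero. It satisfies (D$_4$) with $\zeta=16$, by Lagrange's four-square theorem.

**Remark 2 (on the exceptional sets).** Let $V=0$. Every $W$ with $W*\rho^{\rm in}=0$ produces the same solution as $W=0$, so the null sets in (C) and Theorem 2.3 cannot be dropped. A translation symmetry of $\rho^{\rm in}$ persists in time and hides some modes of every $W$, so aperiodicity cannot be dropped from (C) either.

**2.2. Forward regularity.** Let $\mathbb H=L^2(M^{-1}dp)$, with norm $\|\cdot\|$. For a weight $w$ on $\mathbb Z^d$ and a function $u(t,q,p)$, put

$$
\|u\|_{A^w}=\sum_kw(k)\sup_t\|u_k(t)\|.
$$

We write $A^r$ when $w=\langle k\rangle^r$, and use absolute values for functions of $(t,q)$. A further subscript $\tau$ restricts the supremum to $[0,\tau]$. Define

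$$
F=-\nabla_q(V+W*\rho_W),\qquad Q=\gamma\nabla_p\cdot(p+\nabla_p),\qquad \mathcal L_l=-p\cdot(\nabla_q+il)-F\cdot\nabla_p+Q .
$$

The next lemma is proved in the Appendix.

**Lemma 2.4 (a priori bounds).** The following hold uniformly over $W\in\mathcal W(R)$, $l\in\mathbb Z^d$ and $[s,\tau]\subset[0,T]$.

i) We have $0\le f_W\le C$ and $\|F\|_{A^3}+\sum_{|\sigma|\le3}\|\partial_p^\sigma f_W\|_{A^{3-|\sigma|}}\le C$.

ii) If $w\ge1$ is submultiplicative and $\partial_tu=\mathcal L_lu+G$ on $[s,\tau]$, then

$$
\|u\|_{A^w}\le2e^{T\|F\|_{A^w}^2/\gamma}\sum_kw(k)\Big(\|u_k(s)\|+\int_s^\tau\|G_k\|\,dt\Big). \tag{Lin}
$$

iii) Suppose also that $G=0$ and $\sum_{|\sigma|\le2}\|\partial_p^\sigma u(s)\|_{A^{2-|\sigma|}}\le C$. For any polynomials $\psi_k(p)$ of degree at most two with uniformly bounded coefficients,

$$
\sum_k\Big|\int\psi_ku_k(t)\,dp\Big|\le C\langle(t-s)l\rangle^{-2}. \tag{Mix}
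$$

iv) If $V,\rho^{\rm in}$ are Gevrey, then $\|f_W\|_{A^w}+\|\nabla V\|_{A^w}\le C$ for some weight $w=e^{y|k|^\vartheta}$, with $y>0$ and $0<\vartheta\le1$.

The moments $m_\sigma=\int p^\sigma f\,dp$ satisfy

$$
\partial_tm_\sigma=\sum_{r=1}^d\Big(-\partial_{q_r}m_{\sigma+e_r}+\sigma_rF_rm_{\sigma-e_r}-\gamma\sigma_rm_\sigma+\gamma\sigma_r(\sigma_r-1)m_{\sigma-2e_r}\Big). \tag{Mom}
$$

In particular, with primes denoting time derivatives,

$$
\rho_k'=-i\int k\cdot p\,f_k\,dp,\qquad \rho_k''=-\gamma\rho_k'-\int(k\cdot p)^2f_k\,dp-ik\cdot(F\rho)_k .
$$

The central quantity is the *excitation* of frequency $k$,

$$
\mathcal E_k(W,\tau)=\max_{0\le t\le\tau}|\rho_{W,k}(t)|\le1 .
$$

For $W,\tilde W\in\mathcal W(R)$, with tildes marking the objects attached to $\tilde W$, set

$$
h=\tilde W-W,\qquad g=\tilde f-f,\qquad \xi=\tilde\rho-\rho,\qquad \Phi=h*\rho+\tilde W*\xi .
$$

Then $g(0)=0$ and

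$$
\partial_tg=\tilde{\mathcal L}_0g+\nabla_q\Phi\cdot\nabla_pf, \tag{g}
$$

$$
\xi_k''=-\gamma\xi_k'-\int(k\cdot p)^2g_k\,dp-ik\cdot(\tilde F\xi)_k-\sum_j(k\cdot j)\Phi_j\rho_{k-j}. \tag{Diff}
$$

**Lemma 2.5 (forward regularity).** For $r\in\{0,1\}$ and $\tau\le T$,

$$
\|g\|_{A^r,\tau}\le C\tau\sum_k\langle k\rangle^{r+1}|h_k|\,\mathcal E_k(W,\tau)\le C\|h\|_{L^2}. \tag{Reg}
$$

Moreover $d_{\mathcal G}(W,\tilde W)\le C\|g\|_{A^0}$, $\|\partial_t\rho\|_{A^1}\le C$ and $\|\rho_k\|_{C^3[0,T]}\le C\langle k\rangle^3$. Finally,

$$
\|\xi_k\|_{C^3[0,T]}\le C\langle k\rangle^3\|h\|_{L^2},\qquad \sum_{k\ne0}\sum_{j=0}^2|k|^{1-j}\max_t|\xi_k^{(j)}|\le C\|h\|_{L^2}. \tag{T}
$$

*Proof.* Applying (Lin) to (g) gives $\|g\|_{A^r,\tau}\le C\int_0^\tau\|\nabla\Phi(t)\|_{A^r}dt$. The part $\tilde W*\xi$ of $\Phi$ contributes at most $R\|g\|_{A^r,t}$ to the integrand. Grönwall's inequality yields the first bound in (Reg). The second follows from $|h_k|\le\|h\|_{L^2}$ and $\|\rho\|_{A^2}\le C$. The bound on $d_{\mathcal G}$ holds because $|\xi_k|\le\|g_k\|$ and $\nu M$ is bounded.

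The formula for $\rho_k'$ gives $\|\partial_t\rho\|_{A^1}\le C\|f\|_{A^2}$ and $\|\partial_t\xi\|_{A^0}\le C\|g\|_{A^1}$. Hence $F$ and $\partial_tF$ are bounded in $A^0$, and

$$
\|\nabla\Phi\|_{A^0}+\|\partial_t\nabla\Phi\|_{A^0}\le C\|h\|_{L^2}.
$$

So the products $Fm_\sigma$, $|\sigma|\le1$, and $\partial_t(F\rho)$ are bounded in $A^0$, and change by $O(\|h\|_{L^2})$ when $W$ is replaced by $\tilde W$. The remaining claims follow from the formula for $\rho_k''$ and its time derivative, computed by (Mom). ∎

In particular, Theorem 1.2 applies to both models.

**2.3. A stability estimate.** The following converse to (Reg) reduces the inverse problem to lower bounds on the excitations.

**Proposition 2.6 (the density controls the excited modes).** There is $\eta=\eta(d,s_0)\in(0,1)$, and for each $R$ there are $T_0\in(0,T]$ and $C$, such that for all $W,\tilde W\in\mathcal W(R)$

$$
\sum_k|h_k|\,\mathcal E_k(W,T_0)^2\le C\,d_{\mathcal G}(W,\tilde W)^\eta\,\|h\|_{L^2}^{1-\eta}. \tag{Stab}
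$$

*Proof.* Let $\tau\le\min(1,T)$ and $I=\int_0^\tau\|\Phi(t)\|_{A^0}dt$. For $k\ne0$ write $\hat k=k/|k|$ and

$$
\psi_k=(1-i\hat k\cdot p)^2,\qquad y_k=\int\psi_kg_k\,dp,\qquad z_k=|k|^{-2}\sum_l(k\cdot l)\rho^{\rm in}_{k-l}\Phi_l .
$$

With $z_0=0$, we have $z=\Delta^{-1}\nabla\cdot(\rho^{\rm in}\nabla\Phi)$. We compute $y_k$ in two ways.

*Step 1: the moment identity.* By (Diff), $y_k=z_k+S_k+R_k^{(1)}$, where

$$
S_k=\xi_k+2|k|^{-1}\xi_k'+|k|^{-2}\big(\xi_k''+\gamma\xi_k'+ik\cdot(\tilde F\xi)_k\big)
$$

and $R^{(1)}_k$ is $z_k$ with $\rho(t)-\rho^{\rm in}$ in place of $\rho^{\rm in}$. Since $|l|/|k|\le\langle k-l\rangle$ and $\|\rho(t)-\rho^{\rm in}\|_{A^1}\le Ct$,

$$
\sum_{k\neq0}\int_0^\tau|R_k^{(1)}|\,dt\le C\tau I .
$$

*Step 2: comparison with free transport.* Duhamel's formula for (g) reads

$$
g(t)=\sum_{l\ne0}i|l|\int_0^t\Phi_l(s)e^{il\cdot q}u^{l,s}(t)\,ds,
$$

where $u=u^{l,s}$ solves $\partial_tu=\tilde{\mathcal L}_lu$ with $u(s)=\hat l\cdot\nabla_pf(s)$. We compare $u$ with the function $v$ whose Fourier coefficients are

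$$
v_j(t)=-\rho^{\rm in}_je^{-i(t-s)(j+l)\cdot p}(\hat l\cdot p)M .
$$

Put $x=(t-s)|l|$. Both functions satisfy (Mix): $u$ by Lemma 2.4, and $v$ by Gaussian integration and $\rho^{\rm in}\in A^2$.

The difference $u-v$ solves the equation of $u$ with source $(Q-\tilde F\cdot\nabla_p)v$, whose $A^0$ norm on $[s,t]$ is at most $C\langle x\rangle^2$. Its initial value is $\hat l\cdot\nabla_p(f(s)-\phi)$. Applying (Lin) to $f-\phi$ gives $\|f-\phi\|_{A^0,\tau}\le C\tau$. Hermite expansion gives $\|\partial_{p_r}\varphi\|^2\le\|\varphi\|\,\|\partial_{p_r}^2\varphi\|$, so the initial value has $A^0$ norm at most $C\sqrt\tau$. By (Lin),

$$
\|(u-v)(t)\|_{A^0}\le C\sqrt\tau\,\langle x\rangle^2 .
$$

Replacing $u$ by $v$ therefore changes $y_k$ by a term $R_k^{(2)}$ with

$$
\sum_{k\neq0}\int_0^\tau|R_k^{(2)}|\,dt\le CI\int_0^\infty\min\big(\sqrt\tau\langle x\rangle^2,\langle x\rangle^{-2}\big)\,dx\le C\tau^{1/8}I .
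$$

In the contribution of $v$, the component of $l$ orthogonal to $k$ integrates to zero. What remains is a one-dimensional Gaussian integral, which gives

$$
y_k(t)=-\int_0^t|k|\,\chi(|k|(t-s))\,z_k(s)\,ds+R^{(2)}_k(t),\qquad \chi=(1+\partial_x)^2\big(xe^{-x^2/2}\big).
$$

Together with Step 1,

$$
z_k(t)+\int_0^t|k|\,\chi(|k|(t-s))\,z_k(s)\,ds=-S_k-R_k^{(1)}+R_k^{(2)}. \tag{Vol}
$$

*Step 3: inversion.* The Laplace transform of $\chi$ is $(1+\omega)^2\mathcal D(\omega)-1$, where

$$
\mathcal D(\omega)=\int_0^\infty xe^{-x^2/2-\omega x}\,dx .
$$

For $\operatorname{Re}\omega>0$ we have $\mathcal D(\omega)=E[X^2/(\omega^2+X^2)]$, with $X$ standard Gaussian. This is positive for real $\omega$ and has nonzero imaginary part otherwise. On the imaginary axis, $\mathcal D(0)=1$ and $\operatorname{Im}\mathcal D(iy)=-\sqrt{\pi/2}\,ye^{-y^2/2}$. So $\mathcal D$ has no zero in the closed right half-plane.

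The Paley–Wiener theorem [17, Ch. 2, Theorem 4.1] states that a kernel in $L^1(0,\infty)$ whose Laplace transform omits $-1$ on that half-plane has an integrable resolvent. By scaling, the operator on the left of (Vol) thus has an inverse on $L^1(0,\tau)$ bounded uniformly in $k$ and $\tau$.

Next, $z=\rho^{\rm in}\Phi-\mathcal C\Phi$, where

$$
\mathcal C\Phi=\int\rho^{\rm in}\Phi\,dq+\Delta^{-1}\nabla\cdot(\Phi\nabla\rho^{\rm in}).
$$

Multiplication by $\rho^{\rm in}$ is invertible on $A^0$ by Wiener's lemma. The operator $\mathcal C$ maps $A^0$ boundedly into $A^1$, so it is compact on $A^0$. If $z=0$, then $\Phi\in C^1$ and $\int\rho^{\rm in}|\nabla\Phi|^2=0$. The Fredholm operator $\Phi\mapsto z$ is therefore bounded below on mean-zero functions. It follows that

$$
I\le C\sum_{k\ne0}\int_0^\tau|S_k|\,dt+C\tau^{1/8}I .
$$

Fix $\tau=T_0$ so small that the last term can be absorbed. Since $h*\rho=\Phi-\tilde W*\xi$ and $\xi_0=0$,

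$$
\sum_k|h_k|\int_0^{T_0}|\rho_k|\,dt\le C\sum_{k\ne0}\sum_{j=0}^2|k|^{-j}\max_t|\xi_k^{(j)}|. \tag{Inv}
$$

*Step 4: interpolation.* As $|\rho_k'|\le C$, we have $\int_0^{T_0}|\rho_k|\,dt\ge c\,\mathcal E_k(W,T_0)^2$. Assume $h\ne0$ and put $\delta=\|\xi\|_{L^2(\lambda)}/\|h\|_{L^2}\le C$. Let $\Lambda\ge1$. For $|k|\le\Lambda$ use

$$
\|\xi_k\|_{C^2}\le C\|\xi_k\|_{L^2}^{2/7}\|\xi_k\|_{C^3}^{5/7}
$$

and the first bound in (T). For $|k|>\Lambda$ use the second bound. The right side of (Inv) is then at most $C\|h\|_{L^2}(\Lambda^{d+3}\delta^{2/7}+\Lambda^{-1})$. Optimising in $\Lambda$ proves (Stab) for model i., with exponent $2/(7d+28)$.

For model ii., put $\eta'=1/(2s_0+2)$. By the Cauchy–Schwarz and Hölder inequalities,

$$
\xi^2\le C\int g^2M^{-1/2}dp\le C\Big(\int g^2M^{s_0}dp\Big)^{\eta'}\Big(\int g^2M^{-1}dp\Big)^{1-\eta'}.
$$

Integrating in $(t,q)$ and using (Reg) gives $\|\xi\|_{L^2(\lambda)}\le Cd_{\mathcal G}^{\eta'}\|h\|_{L^2}^{1-\eta'}$. This reduces model ii. to model i. The smaller of the two exponents works for both, since $d_{\mathcal G}\le C\|h\|_{L^2}$. ∎

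**2.4. Proofs of the main theorems.** Section 3 is devoted to the following bounds.

**Proposition 2.7 (size of the excitations).** Fix $\tau_0\in(0,T]$. The following hold for all $k\ne0$.

i) In (A), (B), (C), we have $\mathcal E_k(W_0,\tau_0)\ge\langle k\rangle^{-C|k|}$. In (A), $C$ is uniform over $W_0\in\mathcal W(R)$.

ii) Under (D$_n$), for $\mu$ admissible and $\mu$-almost every $W_0$, we have $\mathcal E_k(W_0,\tau_0)\ge c\langle k\rangle^{-\zeta'}$, where $\zeta'$ depends only on $n,\zeta,d,\kappa$.

iii) If $V,\rho^{\rm in},W_0$ are trigonometric polynomials, then $\mathcal E_k(W_0,T)\le C\langle k\rangle^{-c|k|}$.

The null sets do not depend on $\tau_0$.

*Proof of Theorem 2.1.* Enlarge $R$ so that $W_0\in\mathcal W(R)$. The estimate in i) follows from (Stab), Proposition 2.7 i) with $\tau_0=T_0$, and $\|\pi_Kh\|_{L^2}\le\sum_{|k|\le K}|h_k|$. For $h\in E_K$, divide by $\|h\|_{L^2}^{1-\eta}$ to bound $\varsigma_K$. For ii), take $h$ proportional to $\cos(\lfloor K\rfloor q_1)$ and combine (Reg) with Proposition 2.7 iii). ∎

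*Proof of Theorems 2.2 and 2.3.*

*Step 1: contraction.* Let $W$ belong to the set in Theorem 1.2, with $R$ so large that $W_0\in\mathcal W(R)$. We bound the frequencies up to $K$ by (Stab), and the others by the decomposition $W=W_1+W_2$:

$$
\|W-W_0\|_{L^2}\le C\delta_N^\eta\max_{0<|k|\le K}\mathcal E_k(W_0,T_0)^{-2}+CK^{-\alpha}+R\delta_N .
$$

In (A), (B), (C), take $K=c\log N/\log\log N$ with $c$ small. The first term is then bounded by a negative power of $N$, which proves Theorem 2.2 i). Under (D$_n$), take $K=\delta_N^{-\eta/(2\zeta'+\alpha)}$. This proves Theorem 2.3, the constant being absorbed by decreasing $\theta$.

*Step 2: the uniform upper bound.* The ball $\mathcal B$ contains a $\delta_N$-net for the $L^2$ norm of log-cardinality at most $C\delta_N^{-d/\alpha}=CN\delta_N^2$. Let $\hat W$ minimise the mean squared residual over this net.

Under a truth $W_0\in\mathcal B$, the squared residuals at $W$ are uniformly sub-exponential, with mean $1+d_{\mathcal G}(W,W_0)^2$. By Bernstein's inequality and a union bound, all the empirical means are within $C\delta_N$ of their expectations with probability at least $1-2e^{-N\delta_N^2}$. On this event $d_{\mathcal G}(\hat W,W_0)^2\le C\delta_N$. The argument of Step 1, with $\delta_N^{\eta/2}$ in place of $\delta_N^\eta$, gives $\|\hat W-W_0\|_{L^2}\le Cr_N$. In (A) all constants are uniform over $\mathcal B$, and the loss is bounded on the complementary event.

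*Step 3: the lower bound.* Choose a trigonometric polynomial $W_0$ in the interior of $\mathcal B$, and let

$$
W_1=W_0+cK^{-\alpha}\cos(Kq_1),\qquad K=\lceil C'\log N/\log\log N\rceil .
$$

For $c$ small, $W_1\in\mathcal B$. For $C'$ large, (Reg) and Proposition 2.7 iii) give $d_{\mathcal G}(W_0,W_1)\le1/N$ for large $N$. The Kullback–Leibler divergence between the two laws is $\frac N2d_{\mathcal G}(W_0,W_1)^2\to0$, while $\|W_1-W_0\|_{L^2}\ge c'r_N$. Le Cam's two-point bound concludes the proof. ∎

**Remark 3 (on the Jacobian).** Our bounds are uniform as $h\to0$, so they pass to the linearised forward map. In (B), the min–max principle then shows that its $K$-th singular value is $e^{-\Theta(K\log K)}$: use Theorem 2.1 i) on $E_K$, and (Reg) on the orthogonal complement of $E_{K-1}$. Thus, for the continuous designs considered here, the geometric decay seen over six modes in [1, Section 3.6] does not persist.

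## 3. Excitation of the Fourier modes

We now prove Proposition 2.7. We may assume $\tau_0\le1$.

**3.1. The upper bound.** Suppose that all frequencies of $V,\rho^{\rm in},W_0$ satisfy $|l|\le L$. The same is then true of $F$. For $w=e^{y|k|}$ with $y\ge0$, we have $\|F\|_{A^w}\le Ce^{Ly}$, and (Lin) gives

$$
e^{y|k|}\mathcal E_k(W_0,T)\le Ce^{Ly}\exp(Ce^{2Ly}).
$$

Choosing $e^{2Ly}=|k|$ yields $\mathcal E_k(W_0,T)\le e^{C|k|}|k|^{-|k|/(2L)}$. This proves part iii).

**3.2. From time derivatives to amplitudes.** The arguments below first bound a time derivative of $\rho_k$ from below. The next lemma converts this into a bound on $\rho_k$.

**Lemma 3.1 (a Markov inequality).** Let $V,\rho^{\rm in}$ be Gevrey and $W\in\mathcal W(R)$. The moments are smooth in time with values in $A^0$. There is $C_1$ such that, for all $k$, all $\tau\le\min(1,T)$ and all integers $D\ge3$, $0\le j<D$,

$$
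\max_{[0,\tau]}|\rho_k^{(j)}|\le(D^{C_1}/\tau)^j\,\mathcal E_k(W,\tau)+D^{C_1j-D}. \tag{Mar}
$$

Consequently, if $k\neq0$ and $|\rho_k^{(j)}(0)|\ge\langle k\rangle^{-C'|k|}$ for some $j\le C'|k|$, then $\mathcal E_k(W,\tau_0)\ge\langle k\rangle^{-C|k|}$ with $C=C(C',R,\tau_0)$.

*Proof.* With $y,\vartheta$ from Lemma 2.4 iv), put

$$
w_j=e^{y(1-j/D)|k|^\vartheta},\qquad X_j=\max_{|\sigma|\le D-j}(2D)^{-|\sigma|}\|\partial_t^jm_\sigma\|_{A^{w_j}},\qquad 0\le j\le D.
$$

Since $\|p^\sigma M\|\le(2D)^{|\sigma|}$, we have $X_0\le X_*$ for a constant $X_*\ge1$ independent of $D$. Also $|k|w_{j+1}\le CD^{1/\vartheta}w_j$. Differentiating (Mom) shows inductively that the derivatives exist and that

$$
X_{j+1}\le B\Big(X_j+\sum_{j'=0}^j\binom j{j'}X_{j'}X_{j-j'}\Big),\qquad B=CD^{2+1/\vartheta}.
$$

By induction $X_j\le X_*\,j!\,(2X_*B)^j$. Hence $|\rho_k^{(D)}|\le D^{C_0D}$ for some $C_0$.

Let $\ell=\tau D^{-C_0-1}\le\tau/2$. Every $t\in[0,\tau]$ is an endpoint of a subinterval of length $\ell$. On it, the Taylor polynomial $P$ of $\rho_k$ at $t$ of degree $D-1$ satisfies $|P|\le\mathcal E_k(W,\tau)+\tau^DD^{-D}$. Markov's inequality, applied $j$ times, gives $|P^{(j)}(t)|\le(2D^2/\ell)^j\max|P|$. This is (Mar), with $C_1=C_0+4$.

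For the last claim take $D=\lceil(C_1C'+C'+3)|k|\rceil$. The final term of (Mar) is then at most $\frac12\langle k\rangle^{-C'|k|}$. ∎

**3.3. The uniform initial state.** Let $\rho^{\rm in}=1$, and let $V$ have frequencies $0<|l|_1\le L$. The function $n(k)=\lceil|k|_1/L\rceil$ is subadditive. We show that frequency $k$ cannot appear before order $t^{2n(k)}$, and that its coefficient at this order does not depend on $W$.

*Step 1: the leading coefficient.* Write $m^j_{\sigma,k}=\partial_t^j(m_\sigma)_k(0)$. By (Mom),

$$
\begin{aligned}
m^{j+1}_{\sigma,k}=\sum_r\Big[&-ik_rm^j_{\sigma+e_r,k}-i\sigma_r\sum_ll_rV_l\,m^j_{\sigma-e_r,k-l}\\
&-i\sigma_r\sum_l\sum_{j'=0}^j\binom j{j'}l_rW_l\,m^{j'}_{0,l}\,m^{j-j'}_{\sigma-e_r,k-l}\\
&-\gamma\sigma_rm^j_{\sigma,k}+\gamma\sigma_r(\sigma_r-1)m^j_{\sigma-2e_r,k}\Big].
\end{aligned}\tag{Tay}
$$

We claim that $m^j_{\sigma,k}=0$ whenever $j<2n(k)-|\sigma|$. This is true for $j=0$. Assume it up to order $j$, and let $j+1\le2n(k)-|\sigma|$.

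The last line of (Tay) vanishes. A nonzero term in the second line would require

$$
j\ge2n(l)+2n(k-l)-|\sigma|+1\ge2n(k)-|\sigma|+1,
$$

so that line vanishes too. The first line vanishes unless $j+1=2n(k)-|\sigma|$, and in that case only the $l$ with $n(k-l)=n(k)-1$ contribute. This proves the claim.

It also shows that the numbers $c_{\sigma,k}=i^{-|\sigma|}m_{\sigma,k}^{2n(k)-|\sigma|}$ satisfy

$$
c_{\sigma,k}=\sum_rk_rc_{\sigma+e_r,k}-\sum_r\sigma_r\sum_{l:\,n(k-l)=n(k)-1}l_rV_l\,c_{\sigma-e_r,k-l} \tag{Lead}
$$

for $|\sigma|<2n(k)$, with $c_{\sigma,k}=\mathbf 1_{k=0}$ for $|\sigma|=2n(k)$. Therefore

$$
\rho_k^{(2n(k))}(0)=c_{0,k}=P_k(V),
$$

where $P_k$ is a homogeneous polynomial of degree $n(k)$ in the variables $V_l$, independent of $W$.

*Step 2: positivity.* By reflecting coordinates in (Lead), it suffices to treat $k\ge0$ componentwise. Evaluate at the complex point where $V_l=-1$ for $l\ge0$ and $V_l=0$ otherwise. Then $c_{\sigma,k}$ vanishes unless $k\ge0$, and every term of (Lead) is nonnegative.

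Given $k\ge0$, $k\neq0$, choose $0\le l\le k$ with $|l|_1=\min(L,|k|_1)$, and $r$ with $l_r>0$. Then

$$
c_{0,k}\ge k_rc_{e_r,k}\ge k_rl_rc_{0,k-l}\ge c_{0,k-l}.
$$

So $P_k\ge1$ at this point.

For the cosine well, $L=1$ and only frequencies $l\ge0$ enter (Lead) when $k\ge0$. Homogeneity gives $|P_k(V)|\ge(|v|/2)^{|k|_1}$.

*Step 3: typical confinements.* Parametrise $V$ by its $J$ real sine and cosine coefficients, and fix a cube $\mathcal Q\subset\mathbb R^J$. The points of Step 2 form a bounded subset of $\mathbb C^J$. Bernstein's growth inequality for polynomials, applied in each variable, gives $\max_{\mathcal Q}|P_k|\ge C^{-n(k)}$.

The Remez inequality of [18] states that

$$
\max_{\mathcal Q}|P|\le(4J|\mathcal Q|/|E|)^{\deg P}\sup_E|P|
$$

for measurable $E\subset\mathcal Q$ of positive measure. Hence $|P_k|\ge(c\langle k\rangle^{-d-1})^{n(k)}$ outside a subset of $\mathcal Q$ of measure at most $\langle k\rangle^{-d-1}$. Each $P_k$ also has a null zero set. By the Borel–Cantelli lemma, almost every $V$ satisfies $|P_k(V)|\ge\langle k\rangle^{-C'|k|}$ for all $k\ne0$, with $C'=C'(V)$.

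In both cases Lemma 3.1 proves Proposition 2.7 i) in (A), uniformly over $\mathcal W(R)$.

**3.4. The dynamics simulated in [1].** In (B) the Taylor coefficients depend on $W_0$, and there is no positivity. However, the initial density is congruent to the uniform one modulo $3$, and this excludes cancellation.

*Step 1: the uniform coefficient.* Take $d=1$, $V=-\cos q$ and $\rho^{\rm in}=1$. For $k\geq1$, (Lead) becomes

$$
c_{\sigma,k}=kc_{\sigma+1,k}+\tfrac\sigma2c_{\sigma-1,k-1}.
$$

The functions $\varphi_{\sigma,k}(t)=\cosh^{2k}(t/2)\tanh^\sigma(t/2)$ satisfy $\varphi_{\sigma,k}'=k\varphi_{\sigma+1,k}+\frac\sigma2\varphi_{\sigma-1,k-1}$ and $\varphi_{2k,k}(0)=\mathbf 1_{k=0}$. Thus $c_{\sigma,k}=\varphi_{\sigma,k}^{(2k-\sigma)}(0)$, and

$$
4^kk\,c_{1,k}=4^kc_{0,k}=\sum_{j=0}^{2k}\binom{2k}j(k-j)^{2k}.
$$

Let $3^a$ be the exact power of $3$ dividing $k$. Modulo $3^{a+1}$, the number $(k-j)^{2k}$ is $0$ if $3\mid k-j$. Otherwise it is $1$, by Euler's theorem. Averaging over the cube roots of unity gives

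$$
\sum_{j\equiv k\ (\mathrm{mod}\ 3)}\binom{2k}j=\frac{4^k+2}3 .
$$

Hence $4^kk\,c_{1,k}\equiv\frac23(4^k-1)\pmod{3^{a+1}}$. The exact power of $3$ dividing $4^k-1$ is $3^{a+1}$. It follows that $c_{1,k}\in\mathbb Z[1/2]$ is not divisible by $3$.

*Step 2: the congruence.* Let $\mathcal O=\mathbb Z[i,1/10]$. The recursion (Tay) holds for any Gevrey initial density, and in (B) all its coefficients lie in $\mathcal O$. The initial values are $m^0_{\sigma,k}=\rho_k^{\rm in}\int p^\sigma M\,dp$. The Gaussian moments are integers, and

$$
\rho^{\rm in}_{\pm1}=\mp\tfrac{3i}{10},\qquad \rho^{\rm in}_{\pm2}=\tfrac3{20}
$$

belong to $3\mathcal O$. So every $m^j_{\sigma,k}$ is congruent modulo $3\mathcal O$ to its value for $\rho^{\rm in}=1$. In particular,

$$
m^{2k-1}_{1,k}\equiv ic_{1,k}\not\equiv0\pmod{3\mathcal O}.
$$

Induction in (Tay) also shows that $40^{2j+1}m^j_{\sigma,k}\in\mathbb Z[i]$. A nonzero Gaussian integer has modulus at least one, so

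$$
|\rho_k^{(2k)}(0)|=k\,|m^{2k-1}_{1,k}|\ge40^{-4k},\qquad k\ge1 .
$$

Since $\rho_{-k}=\overline{\rho_k}$, Lemma 3.1 proves Proposition 2.7 i) in (B).

**3.5. General initial states.** We now pass excitation from one frequency to another by varying a single coefficient of $W$. For $k,l\ne0$ define

$$
\Gamma(k,l)=|k\cdot l|\,|b_{k-l}-b_{k+l}|\le|k||l| .
$$

Call $(k,l)$ a *$\tau$-link* if $|k|,|l|\le\tau^{-1/5}$ and $\Gamma(k,l)\ge\tau^{1/5}$.

**Lemma 3.2 (transfer along a link).** Let $\mu$ be admissible and $\kappa'=\kappa+d+2$. For $\mu$-almost every $W$, all sufficiently small dyadic $\tau$ and all $\tau$-links $(k,l)$,

$$
\max_{[0,\tau]}|\rho_{W,k}''|\ge\tau^{\kappa'}\mathcal E_l(W,\tau). \tag{Tr}
$$

*Proof.* Fix an integer $R$. Let $W,\tilde W\in\mathcal W(R)$ differ by $h=2x\cos(l\cdot q)$, and write $\mathcal E=\mathcal E_l(W,\tau)$. By (Diff) and (Reg), on $[0,\tau]$,

$$
\big|\xi_k''+x(k\cdot l)(\rho_l\rho_{k-l}-\rho_{-l}\rho_{k+l})\big|\le C|k|^2\|g\|_{A^0,\tau}\le C|k|^2|l|\,\tau|x|\mathcal E .
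$$

We have $|\rho_{-l}|=|\rho_l|$, and $\big||\rho_j(t)|-b_j\big|\le C\tau$ for all $j$. Evaluating at a time where $|\rho_l|=\mathcal E$ gives, for small $\tau$,

$$
\max_{[0,\tau]}|\xi_k''|\ge|x|\mathcal E\big(\Gamma(k,l)-C\tau^{2/5}\big)\ge\tfrac12\tau^{1/5}|x|\mathcal E .
$$

Suppose that (Tr) fails at both $W$ and $\tilde W$. Label them so that $\mathcal E\ge\mathcal E_l(\tilde W,\tau)$. Then $\mathcal E>0$ and $\max|\xi_k''|\le2\tau^{\kappa'}\mathcal E$, so $|x|\le4\tau^{\kappa'-1/5}$.

The failure set in $\mathcal W(R)$ therefore meets each line in the direction of the coordinate $W_l$ in a set of diameter at most $4\tau^{\kappa'-1/5}$. By independence and Fubini's theorem, its measure is at most $C\tau^{\kappa'-(1+\kappa)/5}$. There are at most $C\tau^{-2d/5}$ links, so the union of the failure sets has measure at most $C\tau$. This is summable over dyadic $\tau$. Apply the Borel–Cantelli lemma for each $R$. ∎

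Links are supplied by a convolution identity. By symmetry among the $j+1$ summands in a representation of $k$,

$$
\sum_l(k\cdot l)\,b^{*j}(l)\,b_{k-l}=\frac j{j+1}|k|^2b^{*(j+1)}(k).
$$

Since $b$ is even, the same sum with $b_{k+l}$ has the opposite value. Subtracting the two gives, for $j\ge1$,

$$
|k|^2b^{*(j+1)}(k)\le\sum_{l\ne0}b^{*j}(l)\,\Gamma(k,l). \tag{Con}
$$

*Proof of Proposition 2.7 ii).* Let $k\ne0$, $1\le j<n$ and $\beta=b^{*(j+1)}(k)>0$. Since $\sum_l\langle l\rangle^3b^{*j}(l)\le C$, the terms of (Con) with $|l|>C\beta^{-1/2}$ contribute at most $|k|^2\beta/2$. One of the remaining $O(\beta^{-d/2})$ terms is therefore at least $c|k|^2\beta^{1+d/2}$. Using $b^{*j}\le C$ and $\Gamma\le|k||l|$, we find $l\neq0$ with

$$
|l|\le C\beta^{-1/2},\qquad \Gamma(k,l)\ge c\beta^{d+2},\qquad b^{*j}(l)\ge c\beta^{d+2}.
$$

Start from (D$_n$) and iterate. We obtain nonzero frequencies $k_1,\dots,k_n=k$ such that each of $|k_i|$, $\Gamma(k_{i+1},k_i)^{-1}$ and $b_{k_1}^{-1}$ is at most $C\langle k\rangle^{\zeta_1}$, with $\zeta_1=\zeta_1(n,\zeta,d)$.

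Take a dyadic $\tau$ within a factor two of $\tau_*\langle k\rangle^{-5\zeta_1}$, with $\tau_*=\tau_*(W_0,\tau_0)$ small. Then $\tau\le\tau_0$, Lemma 3.2 applies, all consecutive pairs are $\tau$-links, and $\mathcal E_{k_1}\ge b_{k_1}\ge\tau$. Here and below, excitations are evaluated at $(W_0,\tau)$.

By Lemma 2.5, $|\rho_{k_i}'''|\le C/\tau$. Taylor's formula gives

$$
\max_{[0,\tau]}|\rho_{k_{i+1}}''|\le C\big(\ell^{-2}\mathcal E_{k_{i+1}}+\ell/\tau\big),\qquad 0<\ell\le\tau/2 .
$$

Choosing $\ell=c\tau^{1+\kappa'}\mathcal E_{k_i}$ and using (Tr), we get $\mathcal E_{k_{i+1}}\ge c\tau^{2+3\kappa'}\mathcal E_{k_i}^3$. After $n-1$ steps this is the required polynomial bound. ∎

*Proof of Proposition 2.7 i) in (C).*

*Step 1: chains of linear length.* The absence of translation symmetry means that the support of $b$ generates $\mathbb Z^d$. So every $k\ne0$ has $b^{*n}(k)>0$ for some $n$. By (Con), it is the end of a chain $k_1,\dots,k_n=k$ with $b_{k_1}>0$ and all $\Gamma(k_{i+1},k_i)>0$.

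Fix a finite symmetric subset $\mathcal A$ of the support of $b$ which spans $\mathbb R^d$. For $|k|$ large there is $a\in\mathcal A$ such that $l=k-a$ satisfies $|l|\le|k|-c$. For $|k|$ large we also have $k\cdot l\ge1$ and $b_{k+l}\le\frac12\min_{\mathcal A}b$, so $\Gamma(k,l)\ge c$.

Descend in this way to a fixed finite set of frequencies, and use the previous chains there. Every $k\ne0$ is then the end of a chain of length at most $C|k|$ with

$$
|k_i|\le C|k|,\qquad \Gamma(k_{i+1},k_i)\ge c,\qquad b_{k_1}\ge c .
$$

*Step 2: propagation.* Take a dyadic $\tau$ within a factor two of $\tau_*\langle k\rangle^{-5}$, with $\tau_*(W_0,\tau_0)$ so small that $\tau\le\tau_0$ and (Tr) holds along the chain. Put $x_i=\log(1/\mathcal E_{k_i})\ge0$, so that $x_1\le C$.

Apply (Mar) to $\rho_{k_{i+1}}$ with $j=2$ and

$$
D=\big\lceil2C_1+3+\log\big(2/(\tau^{\kappa'}\mathcal E_{k_i})\big)\big\rceil .
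$$

Its last term is at most half the right side of (Tr). Hence $\mathcal E_{k_{i+1}}\ge\frac12\tau^{\kappa'+2}D^{-2C_1}\mathcal E_{k_i}$, that is,

$$
x_{i+1}\le x_i+C\log\langle k\rangle+C\log(2+x_i).
$$

The maximum $x^*$ of the $x_i$ is thus finite and satisfies

$$
x^*\le C|k|\big(\log\langle k\rangle+\log(2+x^*)\big).
$$

This gives first $x^*\le C|k|^2$, and then $x^*\le C|k|\log\langle k\rangle$. ∎

**3.6. Summary and outlook.**

1. *Deconvolvability is not needed in (A), (B), (C).* In (A), a single experiment identifies every potential in $\mathcal W$, and the density alone achieves the minimax rate of the full state.

2. *The factorial order is exact for trigonometric truths in (A), and in (B).* The constants in the two exponents have not been matched.

3. *Typical potentials may be easier.* The lower bound of Theorem 2.2 concerns the worst case, and does not exclude a faster rate for $\mu$-typical potentials in (C). The exponent in Theorem 2.3 has not been optimised.

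4. *The momentum profile matters to the proof.* Proposition 2.6 uses the absence of zeros of $\mathcal D$. General or unknown initial momentum distributions are not covered.

## Appendix

We prove Lemma 2.4.

*Step 1: the linear estimate.* In $\mathbb H$, the adjoint of $a=p+\nabla_p$ is $-\nabla_p$, and $Q=-\gamma a^*\cdot a$. Each operator $-i(k+l)\cdot p+Q$ generates a contraction semigroup. If $\partial_tv=(-i(k+l)\cdot p+Q)v-\nabla_p\cdot B$, then

$$
\frac d{dt}\|v\|^2=-2\gamma\|av\|^2+2\operatorname{Re}(B,av)_{\mathbb H}\le\frac{\|B\|^2}{2\gamma}.
$$

For $\omega>0$, let $[u]_w$ be the $A^w$ norm of $e^{-\omega(t-s)}u$. For any nonnegative weight, Duhamel's formula gives

$$
[u]_w\le\sum_kw(k)\Big(\|u_k(s)\|+\int_s^\tau\|G_k\|\,dt\Big)+(4\gamma\omega)^{-1/2}[Fu]_w . \tag{Du}
$$

If $w$ is submultiplicative, then $[Fu]_w\le\|F\|_{A^w}[u]_w$. With $\omega=\|F\|^2_{A^w}/\gamma$, the Duhamel map is a contraction of ratio $1/2$. This gives existence, uniqueness and (Lin).

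*Step 2: the nonlinear solution.* As $\nabla V$ and $\nabla W$ are Lipschitz, the McKean–Langevin equation associated with (VFP) is well posed [19], and $f_W(t)$ is its law. Since $|\rho_k|\le1$, we have $\|F\|_{A^1}\le C$. By uniqueness for the linear Fokker–Planck equation with Lipschitz drift, $f_W$ is the solution constructed in Step 1 for this force. Hence $\|f_W\|_{A^0}\le C$.

The noise is additive and the drift has divergence $-\gamma d$. Thus $f_W(t,\cdot)=e^{\gamma dt}E[\phi\circ X_t^{-1}]$, where $X_t$ is the stochastic flow. So $f_W$ is continuous and $0\le f_W\le e^{\gamma dT}\|\phi\|_\infty$.

*Step 3: spatial regularity.* For $w=\min(\langle k\rangle^3,\Lambda)$ we have $w(k)\le4(w(l)+w(k-l))$ and $[F]_w\le\|V\|_{A^4}+R[f]_w$. By (Du),

$$
[f]_w\le C+C\omega^{-1/2}(1+[f]_w).
$$

Take $\omega$ large and let $\Lambda\to\infty$. This bounds $\|f\|_{A^3}$ and $\|F\|_{A^3}$.

For Gevrey data, use $w=\min(e^{y|k|^\vartheta},\Lambda)-1$, which satisfies $w(k)\le w(l)+w(k-l)+w(l)w(k-l)$. Put $x(y)=[f]_w$ and

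$$
\epsilon(y)=\sum_k(e^{y|k|^\vartheta}-1)(b_k+|k||V_k|),
$$

so that $\epsilon(y)\to0$ as $y\to0$. Now (Du) gives

$$
x\le\epsilon+C\omega^{-1/2}(\epsilon+x)(1+e^{\omega T}x).
$$

Fix $\omega$ with $C\omega^{-1/2}\le1/4$. Then $x\le e^{-\omega T}$ implies $x\le3\epsilon$. For fixed $\Lambda$, the function $x(y)$ is continuous and vanishes at $0$. Hence $x(y)\le3\epsilon(y)$ as long as $3\epsilon(y)<e^{-\omega T}$. Letting $\Lambda\to\infty$ proves iv).

*Step 4: momentum regularity and mixing.* Let

$$
Z=e^{-\gamma(t-s)}\nabla_p+i\,\frac{1-e^{-\gamma(t-s)}}\gamma\,l .
$$

Since $\nabla_pQ=(Q+\gamma)\nabla_p$, we have $[\partial_t-\mathcal L_l,Z]=-e^{-\gamma(t-s)}\nabla_q$. If $\partial_tu=\mathcal L_lu$, it follows that

$$
(\partial_t-\mathcal L_l)Z^\sigma u=-e^{-\gamma(t-s)}\sum_r\sigma_r\partial_{q_r}Z^{\sigma-e_r}u .
$$

By (Lin) and induction on $|\sigma|$, for $j\le3$,

$$
\sum_{|\sigma|\le j}\|Z^\sigma u\|_{A^{j-|\sigma|}}\le C\sum_{|\sigma|\le j}\|\partial_p^\sigma u(s)\|_{A^{j-|\sigma|}}. \tag{Z}
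$$

To justify this computation, first project the equation onto finitely many spatial frequencies and take data with a finite Hermite expansion. The projection commutes with $Z$, the bounds are uniform, and they pass to the limit because $Z^\sigma$ is closed.

Taking $l=0$, $s=0$ and $j=3$ in (Z) completes the proof of i). For iii), note that

$$
i\gamma^{-1}(1-e^{-\gamma(t-s)})\,l_r=Z_r-e^{-\gamma(t-s)}\partial_{p_r}.
$$

Apply this identity twice to $u_k$, and move the derivatives $\partial_{p_r}$ onto $\psi_k$. Since $1-e^{-\gamma(t-s)}\ge c(t-s)$ on $[0,T]$,

$$
\langle(t-s)l\rangle^2\Big|\int\psi_ku_k\,dp\Big|\le C\sum_{|\sigma|\le2}\|Z^\sigma u_k\| .
$$

Summing over $k$ and using (Z) with $j=2$ gives (Mix). ∎
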